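# Explicit Embeddings of L2 into L1 without Extractors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Indyk (2007) constructed, for every $1>\eta>1/\log n$, an explicit embedding of $l_2^n$ into $l_1^m$ with distortion $1+\eta$, whose dimension and evaluation time are both $n2^{O((\log\log n)^2)}$. His proof relies on near-optimal randomness extractors and on a pseudorandom generator for bounded space. We give a short proof of the same result that needs neither. It is self-contained, and uses only linear algebra, root counting over finite fields, and basic Fourier analysis.

**Keywords**

Norm embeddings, uncertainty principles, condensers

## 1. INTRODUCTION

A linear map $F:l_2^n\to l_1^m$ has *distortion* at most $1+\eta$ if there is a $\sigma>0$ such that
$$\sigma\|x\|_2\le\|Fx\|_1\le(1+\eta)\sigma\|x\|_2\qquad\text{for all }x\in\mathbb R^n .$$
For fixed $\eta$, a random map achieves this with $m=O(n)$ [6]. It is much harder to find an *explicit* map, that is, one that can be written down deterministically in time polynomial in $n$. Rudin's construction [19] gives constant distortion with $m=O(n^2)$. The best bound we know of for constant distortion is $m=n^{1+o(1)}$, due to Indyk [13] (see Figure 1).

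The proof in [13] imports three constructions:

- Zuckerman's extractor of polylogarithmic degree [21], which is then modified to bound its right degrees;
- a family of mutually unbiased bases;
- an earlier embedding [12], built on Nisan's generator [16], which brings the distortion down to $1+\eta$.

Fawzi, Hayden and Sen [5] gave a version for the mixed norm $l_1(l_2)$ with simpler bases, but they still need an extractor, which they obtain from [10]. The tensor construction of Indyk and Szarek [14] is simple, but randomized.

We give a proof that imports none of these constructions. We show (Theorem 5.2) that for all $n\ge4$ and $0<\eta<1$ there is an integer matrix $F:l_2^n\to l_1^m$ with distortion at most $1+\eta$ and
$$m\le n\,2^{O((\log\log n+\log(1/\eta))^2)},$$
such that $Fx$ can be computed deterministically in $m\log^{O(1)}m$ operations. For $\eta>1/\log n$, the dimension and the time are both $n2^{O((\log\log n)^2)}$. This is the main result of [13] (Corollary 5.2 and Remark 5.3 there). The intermediate statement about block norms, [13, Theorem 1.1], is neither used nor reproved.

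| Distortion | Dimension $m$ | Reference | Relies on |
|---|---|---|---|
| $1+\eta$ | $O(n)$ | [6] | a random subspace |
| $1+\eta$ | $O(n)$ | [14] | $n^{\kappa}$ random bits |
| $\sqrt3$ | $O(n^2)$ | [19] | fourth moments |
| $1+1/n$ | $n^{O(\log n)}$ | [12] | Nisan's generator |
| $(\log n)^{O(\log\log\log n)}$ | $(1+o(1))n$ | [9] | sum-product theorem, Ramanujan graphs |
| $1+1/\log n$ | $n2^{O((\log\log n)^2)}$ | [13] | extractors, Nisan's generator |
| $1+1/\log n$ | $n2^{O((\log\log n)^2)}$ | this paper | self-contained |

**Figure 1:** Embeddings of $l_2^n$ into $l_1^m$. In the first two rows, $\eta,\kappa>0$ are constants. The other constructions are deterministic.

### 1.1 Applications

Our parameters are those of [13], so the applications described there carry over. They include Las Vegas near neighbor search under the $l_2$ norm, and deterministic reductions from $l_2$ to $l_1$ for approximate lattice problems [17]. We claim no new applications, and we have not tried to optimize constants.

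### 1.2 Our techniques

Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of 16. Eventually $q$ will be polynomial in $(\log n)/\eta$. A *vector on* $\mathbb F^r$ is a function $x:\mathbb F^r\to\mathbb R$. Its *mass* is the average $\mathbb E x^2$, and its mass on a set $W$ is $\mathbb E[x^2 1_W]$. We say that $x$ is *$(d,\delta)$-spread* if
$$\mathbb E[x^21_W]\le\delta\,\mathbb E x^2\qquad\text{for every set } W \text{ of density at most } q^{-d}.$$
The smaller $d$ is, the stronger the property. Our main step shrinks a large $d$ by a constant factor.

**THEOREM 1.1.** *Let $k\ge1$ and $r$ be integers with $16k\le r\le q^{1/16}$. There is a mass-preserving linear map $S$ from vectors on $\mathbb F^r$ to vectors on $\mathbb F^{r+3}$ such that if $x$ is $(16k-3,\delta)$-spread, then $Sx$ is $(15k+3,\ \delta+2q^{-1/8})$-spread.*

The map $S$ partitions the coordinates into blocks in $q^2$ different ways, and applies an uncertainty principle inside each block. In [13], each round makes the masses of the blocks nearly *equal*, which is what calls for an extractor. We only ask that they be *less concentrated* than the masses of the coordinates. Whatever imbalance remains is handled in later rounds. This weaker requirement is met by a one-line formula, equation (1) below.

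Ignoring additive constants, the accounting is as follows. On blocks of size $q^b$, the uncertainty principle adds $b/2$ to $d$. An eigenvalue bound gives blocks of size $q^{16k}$ and reduces $d$ from $16k$ to $8k$, so by itself it only breaks even. Evaluating a polynomial at $4k$ points splits these into blocks of size $q^{12k}$, and adds only $k$ to $d$. The total is $8k+k+6k=15k$.

After $O(\log\log n)$ rounds, $d$ is an absolute constant. A signed sum of $q^{O(1)}$ random coordinates is then nearly Gaussian, so its mean absolute value determines the $l_2$ norm. We imitate such sums by taking differences along the edges of an expander $O(\log q)$ times. The analysis uses the same eigenvalue bound as before.

The individual tools are known, and we prove each in the form we need. Alternating partitions with uncertainty principles is the idea of [13]. Improving a spread parameter in stages is due to Guruswami, Lee and Razborov [9], who pass the same break-even point with the sum-product theorem. Lemma 2.1 is the small-bias construction of [1], and Lemma 3.1 is the Reed–Solomon condenser of Guruswami, Umans and Vadhan [10]. The further steps by which [10] turns a condenser into an extractor are not needed. We combine these two lemmas by the "heavy vertex" argument used for lossless expanders by Golowich [7]; see also [2, 3]. The last stage is a form of derandomized squaring [11, 18]. Its errors add up rather than double, as in [15], and we track them through characteristic functions, as in [8]. Our contribution is to show that these elementary pieces already give the full result.

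## 2. PRELIMINARIES

Logarithms are to base 2. Expectations and probabilities over finite sets are uniform. The *density* of a subset is its probability. We write $\epsilon=q^{-1/8}$, and fix a nontrivial additive character $\chi:\mathbb F\to\{-1,1\}$.

Let $K$ be an extension field of $\mathbb F$ of degree $l$. Identify it with $\mathbb F^l$ as a vector space, and let $\tau:K\to\mathbb F$ be the first coordinate. For $r\ge0$, define $g:\mathbb F^{2l}\to\mathbb F^r$ by
$$g(a,b)=\big(\tau(b),\tau(ab),\dots,\tau(a^{r-1}b)\big),\qquad a,b\in K .$$
Note that $z\,g(a,b)=g(a,zb)$ for $z\in\mathbb F$.

**LEMMA 2.1.** *For every $u:\mathbb F^r\to\mathbb C$ there is a $\theta\in[0,rq^{-l}]$ such that*
$$\mathbb E_{v,s}\big[u(v+g(s))\,\overline{u(v)}\big]=|\mathbb E u|^2+\theta\,\big(\mathbb E|u|^2-|\mathbb E u|^2\big).$$

PROOF. Expand $u(v)=\sum_{c\in\mathbb F^r}\hat u(c)\chi(c\cdot v)$. The left side equals $\sum_c|\hat u(c)|^2\,\mathbb E_s\chi(c\cdot g(s))$. We have $c\cdot g(a,b)=\tau(b\,p_c(a))$, where $p_c(X)=\sum_{j<r}c_jX^j$. If $p_c(a)\neq0$, this is uniform in $\mathbb F$ as $b$ varies. Hence $\mathbb E_s\chi(c\cdot g(s))=\Pr_a[p_c(a)=0]$, which is $1$ for $c=0$ and lies in $[0,rq^{-l}]$ otherwise. Parseval's identity completes the proof. □

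## 3. CONDENSERS

Throughout this section, $k\ge1$ and $16k\le r\le q^{1/16}$.

Let $\gamma$ generate the multiplicative group of $\mathbb F$. Regard $s\in\mathbb F^{16k}$ as a polynomial of degree less than $16k$. For nonzero $y\in\mathbb F$ put
$$e_y(s)=\big(s(y),s(\gamma y),\dots,s(\gamma^{4k-1}y)\big)\in\mathbb F^{4k},$$
and let $e_0=e_1$. For $T\subset\mathbb F^{4k}$, let $L(T)$ be the set of all $s$ such that $e_y(s)\in T$ for more than $64k^2q^{3/4}$ values $y\in\mathbb F$.

**LEMMA 3.1.** *If $|T|<q^{3k}$, then $|L(T)|<q^{4k}$.*

PROOF. There are $q^{3k}$ monomials in $4k$ variables with all exponents less than $q^{3/4}$. So some nonzero linear combination $P$ of them vanishes on $T$. For $s\in L(T)$, the polynomial
$$P\big(s(Y),s(\gamma Y),\dots,s(\gamma^{4k-1}Y)\big)$$
has degree less than $64k^2q^{3/4}$ and at least that many nonzero roots. It is therefore the zero polynomial.

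Take $\alpha$ in the algebraic closure of $\mathbb F$ with $\alpha^{q-1}=\gamma$. Then $\alpha^{q^j}=\gamma^j\alpha$, and so $s(\gamma^j\alpha)=s(\alpha)^{q^j}$. Substituting $Y=\alpha$ shows that $s(\alpha)$ is a root of
$$P\big(Z,Z^q,\dots,Z^{q^{4k-1}}\big).$$
This polynomial has degree less than $q^{4k}$. It is nonzero, because base-$q$ expansions are unique. Finally, $\alpha$ has $q-1\ge16k$ distinct conjugates $\gamma^j\alpha$ over $\mathbb F$, so distinct polynomials $s$ give distinct roots $s(\alpha)$. □

We now define the partitions. Write a point of $\mathbb F^r$ as $(v,s)$, with $v\in\mathbb F^{r-16k}$ and $s\in\mathbb F^{16k}$. Let $g:\mathbb F^{16k}\to\mathbb F^{r-16k}$ be the map of Section 2 with $l=8k$. For $y,z\in\mathbb F$ set
$$C_{y,z}(v,s)=\big(v+z\,g(s),\ e_y(s)\big)\in\mathbb F^{r-12k}.\tag{1}$$
Appending the values $s(\gamma^jy)$ for $4k\le j<16k$ (again reading $y=0$ as $y=1$) turns $C_{y,z}$ into a permutation of $\mathbb F^r$. Indeed, $s$ is recovered by interpolation, and then $v$ by subtraction. This identifies each fiber of $C_{y,z}$ with $\mathbb F^{12k}$.

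**LEMMA 3.2.** *Let $T\subset\mathbb F^{r-12k}$ have density at most $q^{-9k}$. There is a set $B\subset\mathbb F^r$ of density at most $q^{3-16k}$ such that $\Pr_{y,z}[C_{y,z}(\omega)\in T]\le\epsilon$ for every $\omega\notin B$.*

PROOF. For $w\in\mathbb F^{r-16k}$, let $T_w=\{u\in\mathbb F^{4k}:(w,u)\in T\}$. Then $\mathbb E_w|T_w|\le q^{-5k}$. Call $w$ *heavy* if $|T_w|\ge q^{3k}$. By Markov's inequality, the heavy points have density $\beta\le q^{-8k}$. Let $B$ consist of the points $(v,s)$ such that

(a) $v+zg(s)$ is heavy for two different values of $z$, or

(b) for some $z$, the point $w=v+zg(s)$ is not heavy and $s\in L(T_w)$.

Fix $z$, and choose $(v,s)$ at random. Then $w=v+zg(s)$ and $s=(a,b)$ are uniform and independent.

For $z'\ne z$ we have $v+z'g(s)=w+g(a,(z'-z)b)$. Apply Lemma 2.1 to the indicator of the heavy points. It shows that this point and $w$ are both heavy with probability at most $\beta^2+rq^{-8k}\beta\le(1+r)q^{-16k}$.

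The event in (b) requires $T_w\ne\emptyset$, which has probability at most $q^{-5k}$. Given a non-heavy $w$, Lemma 3.1 bounds the probability that $s\in L(T_w)$ by $q^{-12k}$.

Summing over $z$ and $z'$, the density of $B$ is at most
$$q^2(1+r)q^{-16k}+q\cdot q^{-17k}\le q^{3-16k}.$$

Now let $(v,s)\notin B$. For all but at most one $z$, we have $s\notin L(T_{v+zg(s)})$. Therefore
$$\Pr_{y,z}[C_{y,z}(v,s)\in T]\le q^{-1}+64k^2q^{-1/4}\le r^2q^{-1/4}\le\epsilon.\qquad\square$$

## 4. UNCERTAINTY PRINCIPLES

A vector cannot be concentrated in several mutually incoherent bases at once [4]. We apply the Gram matrix argument of [13] to the bases of Wocjan and Beth [20], whose incoherence is immediate.

**LEMMA 4.1.** *For every $l\ge1$ there is a mass-preserving linear map $D$ from vectors on $\mathbb F^{2l}$ to vectors on $\mathbb F^{2l+1}$ such that $Dx$ is $(l+1,2/q)$-spread for every $x$.*

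PROOF. For each slope $z\in\mathbb F$, the "lines" $\{(v,c+zv):v\in\mathbb F^l\}$, $c\in\mathbb F^l$, partition $\mathbb F^{2l}$. Place on each line a copy of the Walsh–Hadamard basis, whose entries are $\pm q^{-l/2}$. For each slope, this gives a basis that is orthonormal for the standard inner product. Lines of different slopes meet in exactly one point, so vectors from different bases have inner product $\pm q^{-l}$.

Let $Dx$ list the inner products of $x$ with all $q^{2l+1}$ basis vectors. Then $\|Dx\|_2^2=q\|x\|_2^2$, so $D$ preserves mass. A set $W$ of density at most $q^{-l-1}$ selects at most $q^l$ basis vectors. Their Gram matrix has absolute row sums at most 2, and hence norm at most 2. Thus
$$\sum_{w\in W}(Dx)(w)^2\le2\|x\|_2^2=(2/q)\|Dx\|_2^2.\qquad\square$$

## 5. THE CONSTRUCTION

We first combine the partitions with the map $D$.

PROOF OF THEOREM 1.1. For $y,z\in\mathbb F$ and $c\in\mathbb F^{r-12k}$, let $x_{y,z,c}$ be the restriction of $x$ to the fiber $C_{y,z}^{-1}(c)$, viewed as a vector on $\mathbb F^{12k}$. Using Lemma 4.1 with $l=6k$, define $Sx$ as the concatenation
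$$Sx=\bigoplus_{y,z,c}Dx_{y,z,c}.$$
This is a vector on $\mathbb F^{r+3}$, with one *block* for each triple $(y,z,c)$. Since $D$ preserves mass, for any $T\subset\mathbb F^{r-12k}$ the mass of $Sx$ on the blocks with $c\in T$ is
$$\mathbb E_\omega\Big[x(\omega)^2\,\Pr_{y,z}[C_{y,z}(\omega)\in T]\Big].\tag{2}$$
Taking $T=\mathbb F^{r-12k}$ shows that $S$ preserves mass.

Let $x$ be $(16k-3,\delta)$-spread with mass 1, and let $W\subset\mathbb F^{r+3}$ have density at most $q^{-15k-3}$. Call a block *crowded* if $W$ has density more than $q^{-6k-1}$ inside it. At most a $q^{-9k-2}$ fraction of the blocks are crowded. Let $T$ be the set of $c$ such that $(y,z,c)$ is crowded for some $y,z$. Then $T$ has density at most $q^{-9k}$.

The set $B$ given by Lemma 3.2 carries at most $\delta$ of the mass of $x$. So by (2), the blocks with $c\in T$ carry mass at most $\delta+\epsilon$. The other blocks are not crowded. By Lemma 4.1, $W$ receives at most a $2/q\le\epsilon$ fraction of the mass of each of them. In total, the mass of $Sx$ on $W$ is at most $\delta+2\epsilon$. □

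The next lemma passes from spread to the $l_1$ norm.

**LEMMA 5.1.** *Let $d\ge0$ be an integer, $\delta=q^{-1/16}$ and $t=(d+1)\log q$. Suppose that $r'=r+1+2t\le q^{1/16}$. There is a linear map $A$ from vectors on $\mathbb F^r$ to vectors on $\mathbb F^{r'}$ such that every $(d,\delta)$-spread $x$ of mass 1 satisfies*
$$\big|\,\mathbb E|Ax|-\sqrt{2/\pi}\,\big|\le3\sqrt\delta .$$

PROOF. Let $N=2^t=q^{d+1}$. Define vectors $x_j$ on $\mathbb F^{r+1+2j}$ by
$$x_0(v,c)=\chi(c)\,x(v),\qquad x_{j+1}(v,s)=x_j(v+g(s))-x_j(v).$$
Here $c\in\mathbb F$, and $g:\mathbb F^2\to\mathbb F^{r+1+2j}$ is the map of Section 2 with $l=1$. Put $Ax=x_t/\sqrt N$.

**Comparison with an independent sum.** Let $\varphi_j(\xi)=\mathbb E e^{i\xi x_j}$, so that $\varphi_0(\xi)=\mathbb E\cos(\xi x)$. Fix $\xi$, and apply Lemma 2.1 to $u=e^{i\xi x_j}$. Inductively, every $\varphi_j$ is real, and
$$1-\varphi_{j+1}=(1-\theta_j)(1-\varphi_j)(1+\varphi_j),\qquad0\le\theta_j\le r'/q .$$
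In particular $\varphi_{j+1}\ge\varphi_j^2$, and hence $\varphi_j\ge\varphi_0^{2^j}$. Also $\prod_{j<t}(1-\theta_j)\ge1-tr'/q\ge1-\delta$. Since $(1-\varphi_0)\prod_{j<t}(1+\varphi_0^{2^j})=1-\varphi_0^N$, we obtain
$$(1-\delta)(1-\varphi_0^N)\le1-\varphi_t\le1-\varphi_0^N .$$
For real $a$ we have $|a|=\frac2\pi\int_0^\infty(1-\cos\xi a)\,\xi^{-2}d\xi$. Averaging this identity over the coordinates of $Ax$ gives
$$(1-\delta)I\le\mathbb E|Ax|\le I,\qquad\text{where } I=\frac2\pi\int_0^\infty\frac{1-\varphi_0(\xi/\sqrt N)^N}{\xi^2}\,d\xi.\tag{3}$$

**Comparison with a Gaussian.** The set where $x^2>q^d$ has density at most $q^{-d}$, so it carries mass at most $\delta$. We use
$$0\le\cos a-1+a^2/2\le\min(a^2/2,\ a^4/24),$$
taking the first bound on that set and the second on its complement. It follows that $\varphi_0(\xi)-1+\xi^2/2$ lies between $0$ and $(\delta\xi^2+q^d\xi^4)/2$. The same is true of $e^{-\xi^2/2}-1+\xi^2/2$. Since $|a^N-b^N|\le N|a-b|$ for $a,b\in[-1,1]$, and $q^d/N\le\delta^2$, we get
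$$\big|\varphi_0(\xi/\sqrt N)^N-e^{-\xi^2/2}\big|\le(\delta\xi^2+\delta^2\xi^4)/2 .$$
For $0\le\xi\le\delta^{-1/2}$, this is at most $\delta\xi^2$. For all $\xi$, the left side is at most 1, because $N$ is even.

The integral $\frac2\pi\int_0^\infty(1-e^{-\xi^2/2})\xi^{-2}d\xi$ is the mean absolute value of a standard Gaussian, namely $\sqrt{2/\pi}$. Therefore
$$\big|I-\sqrt{2/\pi}\big|\le\int_0^{\delta^{-1/2}}\delta\,d\xi+\int_{\delta^{-1/2}}^\infty\xi^{-2}d\xi=2\sqrt\delta .$$
Together with (3), this proves the lemma. □

**THEOREM 5.2.** *For all $n\ge4$ and $0<\eta<1$ there is an integer matrix $F:l_2^n\to l_1^m$ with distortion at most $1+\eta$ and*
$$m\le n\,2^{O((\log\log n+\log(1/\eta))^2)}.$$
*Given $n$, $\eta$ and $x$, the vector $Fx$ can be computed deterministically in $m\log^{O(1)}m$ operations. In particular, for $\eta>1/\log n$ the map $F$ is explicit, and its dimension and evaluation time are $n2^{O((\log\log n)^2)}$.*

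PROOF. Let $q$ be the least power of 16 with $q\ge(c_0\eta^{-1}\log n)^{32}$, where $c_0$ is a large absolute constant. Let $k_0$ be the least positive integer with $q^{16k_0-4}\ge n$. Then $q^{16k_0}\le nq^{20}$.

**The map.** Pad the input with zeros to a vector on $\mathbb F^{16k_0-4}$. Regard it as a vector $x$ on $\mathbb F^{16k_0}$ that does not depend on the last four variables. Then $x^2\le q^{16k_0-4}\,\mathbb Ex^2$ everywhere, so $x$ is $(16k_0-3,\epsilon)$-spread.

For $j=0,1,\dots$, as long as $k_j>21$, apply Theorem 1.1 with $k=k_j$ and set $k_{j+1}=\lceil(15k_j+6)/16\rceil$. Since $16k_{j+1}-3\ge15k_j+3$, the vector after $j$ rounds is $(16k_j-3,(2j+1)\epsilon)$-spread. Since $k_{j+1}-21\le\frac{15}{16}(k_j-21)$, the process stops after $J=O(\log\log n)$ rounds. The resulting vector is $(333,(2J+1)\epsilon)$-spread. Finally, apply Lemma 5.1 with $d=333$. Let $F$ be the composition of all these maps.

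**Parameters.** The output is a vector on $\mathbb F^{r'}$, where
$$r'=16k_0+3J+1+668\log q=O(\log n+\log q).$$
For large $c_0$ we thus have $r'\le q^{1/16}$, and so $(2J+1)\epsilon\le r'\epsilon\le q^{-1/16}$. Also $k_j\le k_0$ for all $j$. Hence the hypotheses of Theorem 1.1 and Lemma 5.1 hold wherever we used them.

The vector passed to Lemma 5.1 has the same mass as $x$, which is a fixed multiple of the squared $l_2$ norm of the input. So the distortion is at most
$$\frac{\sqrt{2/\pi}+3q^{-1/32}}{\sqrt{2/\pi}-3q^{-1/32}}\le1+\eta .$$
The dimension is $m=q^{r'}\le n\,q^{O(\log q)}$, as claimed.

**Running time.** The field $\mathbb F$ and the generator $\gamma$ are found by exhaustive search in $q^2\log^{O(1)}q$ time. An irreducible polynomial of degree $8k_j$ over $\mathbb F$ is found with $O(q^{12k_j})=O(m)$ trial divisions.

There are $O(\log m)$ stages. Each one copies coordinates, and then changes signs, subtracts pairs, or applies fast Walsh–Hadamard transforms. Each index is computed in $\log^{O(1)}m$ time. The total is $m\log^{O(1)}m$ operations.

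The normalizing factors in $D$ and $A$ multiply all coordinates alike. Dropping them does not affect the distortion, and leaves an integer matrix whose entries have $\log^{O(1)}m$ bits. Evaluating $F$ on the $n$ unit vectors writes this matrix down. □
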